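# Generic identifiability of fully excited networks of bounded order: when can states replace sensors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamical network with known topology, in which every node is excited, is generically identifiable exactly when the out-neighbors of each node have vertex-disjoint paths to the measured nodes. The necessity of this known condition relies on competing models of unlimited order. We solve the problem for model sets that bound, by an arbitrary amount, the order of the subsystem formed by the outgoing edges of each node. The topology may be known, partly known or unknown. We assume that every node is excited and has a path to a measured node, and that the true transfer functions have given orders and delays but otherwise generic coefficients. We show that identifiability is equivalent to a vertex-disjoint path condition in a time-expanded graph, which can be checked by maximum flow. We also obtain a formula for the largest admissible model order, in terms of the number of states behind each bottleneck of the graph. The known condition is the limiting case of infinite order. At the other extreme, a generic strongly connected, strictly proper network with nodes of equal order is determined by one measured node, topology included, among the networks of that order.

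## I. INTRODUCTION

This paper is about networks whose nodes carry scalar signals and whose edges carry proper rational transfer functions. Every node receives a known excitation, but only some nodes are measured. For a known topology, Bazanella, Gevers, Hendrickx and Parraga [1] showed that the transfer functions leaving a node are generically identifiable if and only if its out-neighbors can be joined to measured nodes by vertex-disjoint paths; see also [2]. One therefore needs at least as many sensors as the largest out-degree. If no edge can be excluded in advance, at most one node can be left unmeasured.

Later work has treated identifiability for all parameter values [3], the allocation of signals [4], and partial excitation combined with partial measurement [5]–[7]. The conditions in this line of work place no bound on the order of the competing models. A user, however, fits a model of finite order, usually chosen with a margin above the presumed true order. An ambiguity that needs a hundred states is of no concern if the model has ten. This raises the following questions.

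1. Given bounds on the orders, which sets of measured nodes make the network identifiable?
2. When the path condition of [1] fails, how large can the bounds be before identifiability is lost?
3. Which individual transfer functions can be identified, and which edges can be shown to be absent?
4. Can the topology be recovered from a few sensors?

We answer these questions for fully excited networks with generic poles and zeros, when the bound applies to the McMillan degree of each column of the network matrix. In short, a bottleneck that is too narrow by $e$ nodes is harmless for models of order $M$ if and only if

$$(M+1)\,e\le m,$$

where $m$ is the number of states behind the bottleneck, corrected for transport delays. There is no other obstruction. Each such state is thus worth $1/(M+1)$ of a sensor. The uniqueness obtained is global, and the poles are among the unknowns.

It is classical that order information can compensate for a lack of signals. In a single feedback loop, a sufficiently complex controller replaces external excitation [8], [9]. In networks, finite orders have been used in informativity conditions for the direct method [10] and for diffusively coupled systems [11]. We know of no earlier necessary and sufficient graph condition that covers arbitrary order bounds.

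Time-expanded graphs come from the theory of structured systems [12]. They repeat the same parameters at every time step, so that disjoint paths in general give only an upper bound on a rank [13]. For this reason the proof of [1], which assigns the value one to the edges of the chosen paths, does not carry over. Our main tool is a rank formula for the Sylvester matrices of a sparse polynomial matrix with prescribed entry degrees. The closest results concern truncated block triangular Toeplitz matrices [14], dense polynomial matrices [15], and sums of minimal indices of sparse pencils [16]. Our proof borrows the splitting along tight sets used by Halmos and Vaughan for the marriage theorem [17], and by Lovett for a problem on polynomials [18].

Section II states the problem and Section III gives three small examples. Section IV reduces the problem to a linear one. Section V contains the main result and answers questions 1 and 2. Section VI answers questions 3 and 4, and Section VII concludes. The longer proofs are in the Appendix.

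## II. STATEMENT OF THE PROBLEM

We consider a directed graph without self-loops on the nodes $V=\{1,\dots,L\}$, and the network

$$w(t)=G^0(q)w(t)+r(t),\qquad y(t)=Cw(t).\tag{1}$$

Here $q$ is the forward shift, the edge $(j,k)$ from $j$ to $k$ carries $G^0_{kj}$, and $C$ selects the set $\mathcal C$ of measured nodes. We write $N_j^+$ for the set of out-neighbors of $j$, and $T^0=(I-G^0)^{-1}$.

**The true network.** The outgoing edges of each node $j$ are partitioned into nonempty *blocks*. The edges of a block $\beta$ share a monic denominator $a_\beta$ of degree $n_\beta\ge0$. Each edge $(j,k)\in\beta$ has a *delay* $\delta_{kj}\in\{0,\dots,n_\beta\}$, and

$$G^0_{kj}(z)=\frac{b_{kj}(z)}{a_\beta(z)},\qquad \deg b_{kj}\le n_\beta-\delta_{kj}.\tag{2}$$

The *order* $n_j$ of node $j$ is the sum of the $n_\beta$ over its blocks. Blocks of one edge give independently parametrized transfer functions, and one block per node gives a network of state-space subsystems.

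The coefficients of the $b_{kj}$ and the nonleading coefficients of the $a_\beta$ are free real parameters. A property is *generic* if it holds outside a set of parameters of measure zero.

**The model set.** For each node $i$ the user chooses

- a set $A_i\subseteq V\setminus\{i\}$ of candidate out-neighbors, with $N_i^+\subseteq A_i$;
- an order bound $M_i\ge n_i$;
- lower bounds $\rho_{ki}\in\{0,\dots,M_i+1\}$ on the delays, for $k\in A_i$, with $\rho_{ki}\le\delta_{ki}$ on true edges.

The model set $\mathcal M$ consists of the real rational matrices $G$ such that $I-G$ has a proper inverse and each column has the form

$$G_{:i}=f/a,\qquad \deg a=M_i,\qquad \deg f_k\le M_i-\rho_{ki}\ \ (k\in A_i),\qquad f_k=0\ \ (k\notin A_i),\tag{3}$$

with a polynomial $a$ and a polynomial vector $f$. Common factors are allowed, so the order condition is that column $i$ has McMillan degree *at most* $M_i$. A known topology corresponds to $A_i=N_i^+$, and an unknown one to $A_i=V\setminus\{i\}$.

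**Standing assumptions.**

- Every node is excited, and $r$ is known and rich enough to determine $CT^0$.
- Every cycle of the true graph has positive total delay.
- Every node has a path, possibly trivial, to a measured node.

If a node $k$ violated the last assumption, column $k$ of $CT^0$ would be zero and the data would say nothing about the edges entering $k$.

We call $G^0_{ki}$ **identifiable** if

$$G\in\mathcal M,\quad C(I-G)^{-1}=CT^0\quad\Longrightarrow\quad G_{ki}=G^0_{ki}.\tag{4}$$

A column, or the network, is identifiable if all its entries are. As observed in [1], the equality in the premise of (4) is equivalent to

$$CT^0(G-G^0)=0,\tag{5}$$

so the columns can be studied one at a time.

## III. MOTIVATING EXAMPLES

In these examples the topology is known and all $\rho_{ki}=1$. The condition of [1] fails in each of them. The thresholds stated for general orders follow from Corollary V.1.

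**Example 1.** Take the edges $(1,2),(1,3),(3,2)$ and measure only node 2. Let

$$G^0_{21}=\frac{b_1}{z-\pi},\qquad G^0_{31}=\frac{b_2}{z-\pi},\qquad G^0_{23}=\frac{b_3}{z-\sigma}.$$

The data give $G^0_{23}$ and

$$T^0_{21}=\frac{b_1(z-\sigma)+b_2b_3}{(z-\pi)(z-\sigma)}.$$

If $M_1=1$, one can generically read off $\pi$, $b_1$ and $b_2$. If $M_1=2$, one can add any constant multiple of

$$\frac{1}{z(z-\pi)}\,\big(-b_3,\ z-\sigma\big)$$

to $(G^0_{21},G^0_{31})$ without changing the data. For general orders, the network is generically identifiable exactly when $M_1\le n_3$.

**Example 2.** Take the edges $(1,2),(1,3),(2,4),(3,4)$ and measure only node 4. The network is generically identifiable exactly when

$$M_1\le n_2+n_3-\min(\delta_{42},\delta_{43}).$$

The states of both branches count, except those needed to carry a signal to node 4 along the faster branch.

**Example 3.** Take the edges $(1,2),(2,1),(2,3),(3,1),(3,2)$, with unit delays. This network needs two sensors in [1]. It is generically identifiable from node 1 alone exactly when $M_2\le n_3$ and $M_3\le n_2$.

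In each case the admissible model order at one node is set by the true orders at other nodes.

## IV. BASIC RESULTS

We fix a node $i$ and study column $i$.

**Notations and definitions:**

- $A=A_i$, $M=M_i$ and $\rho_k=\rho_{ki}$.
- The *reduced graph* is the true graph without the edges leaving $i$. Its network matrix $\bar G$ is $G^0$ with column $i$ set to zero.
- $\bar n_j=n_j$ for $j\ne i$, and $\bar n_i=0$.
- An *admissible input* is a polynomial vector $u$ with $\deg u_k\le M-\rho_k$ for $k\in A$ and $u_k=0$ otherwise. Its *response* is $w=(I-\bar G)^{-1}u$.
- An admissible input is *silent* if its response is polynomial, $Cw=0$, and $a_\beta$ divides $w_j$ for every block $\beta$ of every node $j\ne i$.
- $\mathcal K$ is the vector space of silent inputs.

Reading the coefficient of $z^{M-t}$ as a value at time $t$, a silent input acts during the times $0,\dots,M$, is not seen at the measured nodes, and leaves the reduced network at rest. The next result shows that such inputs account for all ambiguities, including those that move the poles.

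**Theorem IV.1.** *Generically, $G^0_{ki}$ is identifiable if and only if $u_k=w_iG^0_{ki}$ for every $u\in\mathcal K$, and column $i$ is identifiable if and only if $\mathcal K=\{0\}$. Both conditions are necessary for every value of the parameters.*

**Proof:** see Appendix.

The proof of necessity produces competing models arbitrarily close to $G^0$, whose additional poles are near the origin. For an internally stable true network, our results therefore remain valid if $\mathcal M$ is restricted to internally stable models.

## V. PATH-BASED RESULTS

We now compute the generic dimension of $\mathcal K$ in two ways, first by paths and then by bottlenecks.

**The time-expanded graph** of node $i$ has the following vertices:

- *signal vertices* $(j,0,t)$, for $j\in V$ and $0\le t\le M$;
- *state vertices* $(j,s,t)$, for $1\le s\le\bar n_j$ and $0\le t\le M+1$.

For $0\le t\le M$ it has the edges

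- $(j,s-1,t)\to(j,s,t+1)$ and $(j,s,t)\to(j,s,t+1)$, for $1\le s\le \bar n_j$;
- $(j,s,t)\to(k,0,t)$, for each edge $(j,k)$ of the reduced graph and $\delta_{kj}\le s\le n_j$.

This graph is acyclic, because every cycle of the network has positive delay. Its *start vertices* are the $(k,0,t)$ with $k\in A$ and $\rho_k\le t\le M$. Its *end vertices* are the $(k,0,t)$ with $k\in\mathcal C$, together with all final states $(j,s,M+1)$, $s\ge1$.

Let $\eta$ be the number of start vertices, and let $\nu$ be the largest number of vertex-disjoint paths from start vertices to end vertices. Trivial paths are allowed.

One may think of each unknown numerator coefficient as a packet. A node passes one packet per time step, and a state stores one. A packet is recovered if it reaches a sensor or is in storage when time runs out.

**Pockets.** For a set $X$ of unmeasured nodes, let $B$ be the set of nodes outside $X$ that are out-neighbors of $X$ in the reduced graph, and let $S=A\cap(X\cup B)$. Thus $B$ is the bottleneck and $S$ is the set of candidates that depend on it.

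A *linking* of $X$ is a family of $|B|$ vertex-disjoint paths of the reduced graph from $S$ to $B$, each having all its nodes except the last in $X$. We call $X$ a *pocket* if it has a linking. A path starting at $k$ costs $\rho_k$ plus the sum of its delays, and $\lambda(X)$ is the least total cost of a linking. The *excess* and the *memory* of a pocket are

$$e(X)=|S|-|B|,\qquad m(X)=\sum_{j\in X}\bar n_j+\sum_{k\in S}\rho_k-\lambda(X).\tag{6}$$

Both are independent of $M$. Both are nonnegative, the second because $\delta_{kj}\le n_j$. The empty set is a pocket with $e=m=0$.

**Theorem V.1.** *For every value of the parameters, $\dim\mathcal K\ge\eta-\nu$. Generically,*

$$\dim\mathcal K=\eta-\nu=\max_{X\text{ pocket}}\big[(M+1)e(X)-m(X)\big].\tag{7}$$

*These statements hold for arbitrary sets $A\subseteq V\setminus\{i\}$ and $\mathcal C\subseteq V$.*

**Proof:** see Appendix.

We can now state the main result.

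**Theorem V.2.** *For the network (1)–(2) and the model set (3), under the standing assumptions, the following are equivalent.*

*(a) Column $i$ is generically identifiable.*

*(b) In the time-expanded graph of node $i$, all start vertices can be joined to end vertices by vertex-disjoint paths.*

*(c) Every pocket $X$ satisfies $(M_i+1)\,e(X)\le m(X)$.*

*If these conditions fail, column $i$ is not identifiable for any value of the parameters. The network is generically identifiable if and only if they hold for every $i$.*

**Proof:** By (7), each of (b) and (c) says that generically $\mathcal K=\{0\}$. If (b) fails, then $\mathcal K\ne\{0\}$ for all parameter values. Now apply Theorem IV.1. ∎

Condition (b) is a maximum flow problem on a graph with at most $(M_i+2)(L+\sum_jn_j)$ vertices. It is therefore decided in time polynomial in the number of nodes and in the orders. The conditions depend on the blocks only through the node orders $n_j$.

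Condition (c) answers question 2. Define the *critical order*

$$M_i^*=\min_{X\text{ pocket},\ e(X)>0}\left\lfloor\frac{m(X)}{e(X)}\right\rfloor-1,\tag{8}$$

with $M_i^*=\infty$ if no pocket has positive excess.

**Corollary V.1.** *Column $i$ is generically identifiable if and only if $M_i\le M_i^*$. Moreover, $M_i^*=\infty$ if and only if the nodes of $A_i$ can be joined to $\mathcal C$ by vertex-disjoint paths in the true graph.*

**Proof:** The first claim restates (c).

Suppose that the disjoint paths exist. They use no edge leaving $i$, since the head of such an edge is itself the first node of a path. Each path starting in $S$ therefore meets $B$, so that $|S|\le|B|$ for every pocket.

If the paths do not exist, Menger's theorem gives a set $B_0$ of fewer than $|A|$ nodes that meets every path from $A$ to $\mathcal C$. The signal vertices of $B_0$ and the final states then meet every start-to-end path. Hence $\nu\le(M+1)|B_0|+\sum_jn_j$, which is less than $\eta=(M+1)|A|-\sum_{k\in A}\rho_k$ for large $M$. ∎

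For $A_i=N_i^+$, the second claim is the condition of [1].

To illustrate (8), take $i=1$ in Example 2. The pockets of positive excess are $\{2,3\}$ and $\{1,2,3\}$. Both have $B=\{4\}$, $S=\{2,3\}$ and $\lambda=1+\min(\delta_{42},\delta_{43})$, which gives the threshold stated there.

## VI. MEASUREMENT-BASED RESULTS

We now start from the measured nodes and ask what they reveal. For the fixed node $i$, write $\kappa(A,\mathcal C)$ for the number $\eta-\nu$ in (7). The following result answers question 3 with two maximum flows.

**Theorem VI.1.** *If $k\in N_i^+$, then $G^0_{ki}$ is generically identifiable if and only if*

$$\kappa(A,\mathcal C)=\kappa(A\setminus\{k\},\,\mathcal C\cup\{i\}).$$

*If $k\in A\setminus N_i^+$, then the absence of the edge $(i,k)$ is generically identifiable if and only if*

$$\kappa(A,\mathcal C)=\kappa(A\setminus\{k\},\,\mathcal C).$$

**Proof:** The silent inputs for $(A\setminus\{k\},\mathcal C)$ are the $u\in\mathcal K$ with $u_k=0$. Together with Theorems IV.1 and V.1, this gives the second claim.

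The silent inputs for $(A\setminus\{k\},\mathcal C\cup\{i\})$ are the $u\in\mathcal K$ with $u_k=w_i=0$. If they fill $\mathcal K$, Theorem IV.1 gives identifiability. Otherwise some $u\in\mathcal K$ has $(u_k,w_i)\ne(0,0)$. Since $\mathcal K$ and the responses do not involve the parameters of column $i$, the equality $u_k=w_iG^0_{ki}$ then fails for almost all values of those parameters. ∎

The next result answers question 4.

**Corollary VI.1.** *Suppose that all delays are positive and that all nodes with outgoing edges have the same order $n\ge1$. Measure one node in each strongly connected component that has no outgoing edge. Then, generically, $G^0$ is the only strictly proper network on $V$, of any topology, that reproduces $CT^0$ with columns of order at most $n$. It is also the unique minimizer of the sum of the column orders among all strictly proper networks on $V$ that reproduce $CT^0$.*

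**Proof:** Every node has a path to $\mathcal C$, and every unmeasured node has order $n$. Take $A_i=V\setminus\{i\}$, $\rho_{ki}=1$ and $M_i=n$. A start vertex $(k,0,t)$ with $k\in\mathcal C$ is already an end vertex. For $k\notin\mathcal C$, use the path

$$(k,0,t),\ (k,1,t+1),\ \dots,\ (k,n+1-t,n+1).$$

These paths are disjoint, so (b) holds.

For the last claim, (5) shows that any one column of a competing network can be substituted into $G^0$ without changing the data. Every column that differs from the true one must therefore have order greater than $n$. ∎

In particular, $n$ need not be known. When the topology is known and well connected, the order bound can also be very loose. Recall that a graph is *strongly $d$-connected* if it remains strongly connected after the removal of any set of fewer than $d$ nodes.

**Corollary VI.2.** *Let the graph be strongly $d$-connected, with all out-degrees equal to $d$, all node orders equal to $n$ and all delays equal to one. Take $A_i=N_i^+$, $\rho_{ki}=1$ and $M_i=M\ge n$, and let $p\ge1$. The network is generically identifiable from every set of $p$ measured nodes if*

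$$(d-p)M\le(n-1)(L-d),$$

*and it is identifiable from no such set if $(d-p)M>n(L-1)$.*

**Proof:** Let $X$ be a pocket of excess $e>0$, so that $X\neq\emptyset$. The set $R=B\cup(A\setminus S)$ has $d-e$ nodes and is disjoint from $X$. It contains every out-neighbor of $X$ outside $X$ in the true graph. By connectivity, $X\cup R=V$. Hence $\mathcal C\subseteq R$, so that $e\le d-p$, and also $|X\setminus\{i\}|\ge L-d$.

The edges of a linking have distinct tails, so $\lambda(X)\le|B|+|X\setminus\{i\}|$. Thus $m(X)\ge(n-1)(L-d)+e$, and the first inequality implies (c).

For the second claim, there are $dM$ start vertices, and they can reach at most $pM+n(L-1)$ end vertices. ∎

For instance, let $L=100$, $d=5$ and $n=3$. Without an order bound, five sensors are needed. With one, a single sensor placed anywhere suffices up to model order 47, and no single sensor suffices from order 75 on. For fixed $d>p$ and $n\ge2$, the critical order grows linearly with the size of the network.

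## VII. CONCLUSIONS

For fully excited networks with generic poles and zeros, we have determined exactly which measurements identify a transfer function, a column or the whole network when the order of each column is bounded. The answer is a vertex-disjoint path condition in a graph where the final states act as additional sensors. It covers every bound from the true order to infinity, where it becomes the condition of [1]. By transposition, the same results apply to fully measured, partially excited networks with order bounds on the rows.

Some cases are not settled here. Separate order bounds on the individual edges define a subset of our model set, with $M_i$ equal to the sum of the bounds in column $i$. Our conditions are sufficient for that subset, but we do not claim that they are necessary. For true networks with fixed poles, such as FIR networks, the conditions are necessary, but our proof of sufficiency does not apply. Finally, the results concern uniqueness from exact data. The accuracy that is lost when states replace sensors remains to be quantified.

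## VIII. APPENDIX

We first prove three lemmas on polynomial matrices. The theorems of Hall, Menger and Egerváry can be found in [19].

A *pattern* is a set of positions $(\ell,c)$ in a matrix, each with an integer $d_{\ell c}\ge0$. A matrix $P(z)$ of this pattern has at position $(\ell,c)$ a polynomial of degree at most $d_{\ell c}$ with free complex coefficients, and is zero elsewhere. For a set $J$ of columns, $N(J)$ is the set of rows having a position in a column of $J$. For an integer vector $\alpha$, let

$$\operatorname{nul}(\alpha)=\dim\{x\text{ polynomial}:\ Px=0,\ \deg x_c<\alpha_c\text{ for all }c\},$$

where $x_c=0$ if $\alpha_c\le0$. In the lemmas, "generically" means on a nonempty Zariski-open set of coefficients.

**Normalization.** In our applications some leading coefficients are fixed to $\pm1$. Their positions form a forest in the bipartite graph of rows and columns, so any nonzero values at these positions can be brought to the prescribed ones by scaling rows and columns. The conclusions of the lemmas are invariant under such scalings. They therefore hold on a scaling-invariant nonempty Zariski-open set, which must meet the family of normalized matrices. Hence they hold for almost all real normalized matrices. Real and complex solution spaces of a real linear system have the same dimension, and we use them interchangeably.

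For a nonnegative integer vector $\gamma$ with support $J$, define

$$\hat\gamma_\ell=\max\{\gamma_c+d_{\ell c}:\ c\in J,\ (\ell,c)\text{ in the pattern}\}\quad\text{for }\ell\in N(J),$$

and $\hat\gamma_\ell=0$ for the other rows. Then $P$ maps vectors with degree bounds $\gamma$ to vectors with degree bounds $\hat\gamma$. Consequently

$$\operatorname{nul}(\gamma)\ge g(\gamma):=\sum_c\gamma_c-\sum_\ell\hat\gamma_\ell.$$

The key lemma says that this count is the only source of solutions.

**Lemma VIII.1.** *For every $\alpha\ge0$, generically $\operatorname{nul}(\alpha)=\max_{0\le\gamma\le\alpha}g(\gamma)$.*

**Proof:** Write $Px=0$ as a scalar system. The *unknown* $(c,s)$ is the coefficient of $z^s$ in $x_c$, and the *equation* $(\ell,t)$ is the coefficient of $z^t$ in $(Px)_\ell$.

A *staircase* is a finite set of unknowns, or of equations, that is closed under lowering the second index. Staircases $Y$ of unknowns correspond to vectors $\gamma\geq 0$. Let $\Gamma(Y)$ be the set of equations $(\ell,t)$ such that $s\le t\le s+d_{\ell c}$ for some $(c,s)\in Y$ with $(\ell,c)$ in the pattern. This is the staircase of $\hat\gamma$, and $g=|Y|-|\Gamma(Y)|$.

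*Claim.* Let $Y_0\subseteq Y_1$ be staircases of unknowns, and let $Z\supseteq\Gamma(Y_0)$ be a staircase of equations. Suppose that

$$|\Gamma(Y)\setminus Z|\ge|Y\setminus Y_0|\quad\text{for all staircases }Y\text{ with }Y_0\subseteq Y\subseteq Y_1.\tag{9}$$

Then the submatrix with the unknowns $Y_1\setminus Y_0$ and the equations outside $Z$ is generically injective.

We use induction on $|Y_1\setminus Y_0|+\sum d_{\ell c}$. If there is no unknown, there is nothing to prove. If there is one, (9) gives an equation outside $Z$ in which it has a free coefficient. So assume $|Y_1\setminus Y_0|\ge2$, and call a staircase *intermediate* if it lies strictly between $Y_0$ and $Y_1$.

*Case 1: equality holds in (9) for an intermediate $Y$.* The triples $(Y_0,Y,Z)$ and $(Y,Y_1,Z\cup\Gamma(Y))$ both satisfy (9); for the second, subtract the equality. By induction, both submatrices are generically injective. The equations outside $Z\cup\Gamma(Y)$ do not involve $Y$, so they force the unknowns of $Y_1\setminus Y$ to vanish. The first submatrix then forces the remaining unknowns to vanish.

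*Case 2: (9) is strict for all intermediate $Y$, and some $d_{\ell c}\ge1$.* Set the leading coefficient at $(\ell,c)$ to zero, which lowers $d_{\ell c}$ by one, and let $\Gamma'$ refer to the new pattern. For any staircase $Y$, the set $\Gamma'(Y)$ lacks at most one element of $\Gamma(Y)$. That element is $(\ell,s+d_{\ell c})$, where $s$ is the largest index with $(c,s)\in Y$. So (9) still holds for intermediate $Y$, and it holds trivially for $Y_0$.

It remains to check $Y_1$. If $Y_1\setminus Y_0$ contains no unknown of column $c$, any lost equation lies in $\Gamma(Y_0)\subseteq Z$. Otherwise, remove the highest unknown of column $c$ from $Y_1$. This gives an intermediate $Y$ with $\Gamma(Y)\subseteq\Gamma'(Y_1)$, whence

$$|\Gamma'(Y_1)\setminus Z|\ge|Y\setminus Y_0|+1=|Y_1\setminus Y_0|.$$

By induction, the submatrix is injective for some matrix of the new pattern. It is therefore generically injective for the original pattern.

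*Case 3: all $d_{\ell c}=0$.* The submatrix is block diagonal, with one block for each exponent $t$, and the nonzero entries within a block are independent. It suffices to verify Hall's condition in each block.

Suppose that it fails in block $t$. Let $J$ be a minimal violating set of columns, and let $I=\{\ell\in N(J):(\ell,t)\notin Z\}$, so that $|I|<|J|$. Fix $c_0\in J$. By minimality and Hall's theorem, there is a bijection $\mu:I\to J\setminus\{c_0\}$ along positions of the pattern. Put

$$Y=Y_0\cup\{(c,s):c\in J,\ s\le t\}\subseteq Y_1.$$

If $(\ell,s)\in\Gamma(Y)\setminus Z$, then $s\le t$ and $\ell\in N(J)$, and hence $\ell\in I$ because $Z$ is a staircase. The unknown $(\mu(\ell),s)$ lies in $Y$. It does not lie in $Y_0$, since $(\ell,s)\notin\Gamma(Y_0)$. This defines an injection of $\Gamma(Y)\setminus Z$ into $Y\setminus Y_0$ that misses $(c_0,t)$, contradicting (9). The claim is proved.

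Now let $F(\alpha)=\max_{0\le\gamma\le\alpha}g(\gamma)$. Clearly $\operatorname{nul}(\alpha)\ge F(\alpha)\ge0$. We prove the reverse inequality by induction on $\sum_c\alpha_c$. If $F(\alpha)=0$, apply the claim with $Y_0=Z=\emptyset$.

Suppose that $F(\alpha)>0$. The function $|Y|-|\Gamma(Y)|$ is supermodular, so its maximizers are closed under intersection. Let $\gamma\ne0$ be the smallest maximizer, $J$ its support, and $\mathbf 1_J$ the indicator vector of $J$. We have

$$g(\gamma-\mathbf 1_J)\ge g(\gamma)-|J|+|N(J)|,\qquad g(\gamma+\mathbf 1_J)=g(\gamma)+|J|-|N(J)|.$$

The first relation and the minimality of $\gamma$ give $|J|>|N(J)|$. The second then shows that $\gamma+\mathbf 1_J\not\le\alpha$, so $\gamma_c=\alpha_c$ for some $c\in J$. Lower $\alpha_c$ by one to obtain $\alpha'$. No maximizer lies below $\alpha'$, and therefore

$$\operatorname{nul}(\alpha)\le\operatorname{nul}(\alpha')+1=F(\alpha')+1\le F(\alpha).\qquad∎$$

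*Remark.* It matters that each entry has all its lower coefficients free. Consider

$$v=u_1+z^2u_2,\qquad x=(a+bz)v,\qquad (c+dz^2)x=f_1+z^4f_2,$$

with constant $u_1,u_2$ and with $\deg f_1,\deg f_2\le1$, $\deg v\le2$, $\deg x\le3$. The 13 scalar unknowns can be matched to the 13 scalar equations, so no count predicts a nonzero solution. Yet $v=c-dz^2$ always gives one.

**Lemma VIII.2.** *Let $\alpha$ be an integer vector, and let $J$ be a set of columns such that $N(J)$ can be matched into $J$ along positions of the pattern. Let $W$ be the largest value of $\sum(d_{\ell c}+\alpha_c)$ over such matchings. Then generically $\operatorname{nul}(\alpha)\ge\sum_{c\in J}\alpha_c-W$.*

**Proof:** Restrict $P$ to the rows $N(J)$ and the columns $J$, and put $e=|J|-|N(J)|$. By Egerváry's theorem there are integers $y_\ell$ and $s_c\ge0$ with $y_\ell+s_c\ge d_{\ell c}+\alpha_c$ on the pattern and $\sum y_\ell+\sum s_c=W$. For large $t$, the matrix $P$ maps vectors with the positive degree bounds $\alpha_c-s_c+t$ to vectors with the positive bounds $y_\ell+t$. Hence

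$$\operatorname{nul}(\alpha+t\mathbf 1)\ge\sum_{c\in J}\alpha_c-W+te.$$

Because of the matching, $P$ generically has full row rank, so its kernel over $\mathbb C(z)$ has dimension $e$. For any $t\geq 1$, map each solution with bounds $\alpha+t\mathbf 1$ to the vector of its coefficients of $z^{\alpha_c+t-1}$. Solutions with independent images are independent over $\mathbb C(z)$, so the image has dimension at most $e$. The kernel of this map consists of the solutions with bounds $\alpha+(t-1)\mathbf 1$. Thus $\operatorname{nul}(\alpha+t\mathbf 1)\le\operatorname{nul}(\alpha)+te$, and the result follows. ∎

**Lemma VIII.3.** *Suppose that $|N(J)|>|J|$ for every nonempty set $J$ of columns. Then, generically, every rational vector $x$ for which $Px$ is polynomial is itself polynomial.*

**Proof:** Let $D$ be the number of free coefficients. Fix $J$, and consider the triples $(z_0,[v],P)$ with $P(z_0)v=0$, where $z_0\in\mathbb C$ and $[v]$ is a projective point with support $J$. For fixed $(z_0,[v])$, each row of $N(J)$ imposes one nontrivial linear condition on its own coefficients. The triples therefore form a variety of dimension

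$$1+(|J|-1)+D-|N(J)|<D.$$

It follows that, generically, $P(z_0)$ is injective for every $z_0\in\mathbb C$. If $x$ had a pole at $z_0$, its leading Laurent coefficient would lie in the kernel of $P(z_0)$. ∎

### Proof of Theorem IV.1

For any $u$, the equation $w=\bar Gw+u$ is equivalent to

$$(I-G^0)w=u-w_iG^0_{:i}.\tag{10}$$

The right side of (10) vanishes only if $w=0$, that is, only if $u=0$. The statement on the column thus follows from the statement on its entries. Since every cycle has positive delay, $I-G^0$ and $I-\bar G$ have proper inverses. In particular, polynomial responses to admissible inputs have degree at most $M$.

*Necessity.* Let $u\in\mathcal K$ be real. Write $G^0_{:i}=f^0/a^0$, where $a^0$ is $z^{M-n_i}$ times the product of the denominators of the blocks of $i$. Replace column $i$ of $G^0$ by

$$G_{:i}=\frac{f^0+\varepsilon u}{a^0+\varepsilon w_i}.$$

For small $\varepsilon\ne0$ we have $G\in\mathcal M$, and by (10)

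$$G_{:i}-G^0_{:i}=\frac{\varepsilon\,(u-w_iG^0_{:i})}{a^0+\varepsilon w_i}=\frac{\varepsilon\,(I-G^0)w}{a^0+\varepsilon w_i}.$$

Since $Cw=0$, equation (5) holds. So $G^0_{ki}$ is not identifiable unless $u_k=w_iG^0_{ki}$.

*Sufficiency.* Consider the polynomial matrix that maps the variables $v_j$ ($j\in V$) and $\xi_\beta$ (all blocks) to

$$a_\beta\xi_\beta-v_j\ \ (\beta\text{ a block of }j),\qquad v_k-\sum_jb_{kj}\xi_{\beta(j,k)}\ \ (k\in V),\qquad v_k\ \ (k\in\mathcal C),$$

where $\beta(j,k)$ is the block containing the edge $(j,k)$. Its fixed coefficients form a forest, with one tree per node.

Each column has a row of its own: row $\beta$ of the first group for $\xi_\beta$, and row $k$ of the second group for $v_k$. Suppose that a nonempty set $J$ of columns met only its own rows. Then $\xi_\beta\in J$ would imply $v_k\in J$ for every edge $(j,k)\in\beta$. Likewise, $v_j\in J$ would imply that $j\notin\mathcal C$ and that $\xi_\beta\in J$ for every block of $j$. Some node would then have no path to $\mathcal C$, which is excluded.

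So Lemma VIII.3 applies. Taking $\xi_\beta=v_j/a_\beta$, we obtain the following generic property: if $v$ is rational and both $(I-G^0)v$ and $Cv$ are polynomial, then $v$ is polynomial and $a_\beta$ divides $v_j$ for every block $\beta$ of every node $j$.

Now let $G\in\mathcal M$ satisfy (5), with $G_{:i}=f/a$ as in (3). With $\mathbf e_i$ the $i$-th unit vector, put

$$w=T^0(f-aG^0_{:i}),\qquad v=w-a\mathbf e_i,\qquad u=f+v_iG^0_{:i}.$$

Then $Cw=0$. Hence $Cv=-aC\mathbf e_i$ is polynomial, and so is $(I-G^0)v=f-a\mathbf e_i$. By the property above, $v$ and $w$ are polynomial. Their degrees are at most $M$, because $T^0$ and $G^0$ are proper.

The denominators of node $i$ divide $v_i$, and $\rho_k\le\delta_{ki}$ on true edges, so $u$ is an admissible input. Moreover,

$$u-w_iG^0_{:i}=f-aG^0_{:i}=(I-G^0)w,$$

so $w$ is the response to $u$, by (10). As $w_j=v_j$ for $j\ne i$, the input $u$ is silent. The same identity gives $a(G_{ki}-G^0_{ki})=u_k-w_iG^0_{ki}$, which proves sufficiency. ∎

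### Proof of Theorem V.1

Put $H=M+1$ and $\bar n(X)=\sum_{j\in X}\bar n_j$.

*Step 1: $\dim\mathcal K\ge\eta-\nu$ for all parameter values.* For $j\ne i$, factor the product of the denominators of the blocks of $j$ as $\prod_{s=1}^{n_j}(z-\pi_{js})$. The products $\prod_{l>s}(z-\pi_{jl})$, for $\delta_{kj}\le s\le n_j$, form a basis of the polynomials of degree at most $n_j-\delta_{kj}$. Hence there are constants $h_{kjs}$ such that

$$G^0_{kj}=\sum_{s=\delta_{kj}}^{n_j}\frac{h_{kjs}}{\prod_{l\le s}(z-\pi_{jl})}.$$

Given an admissible input $u_k=\sum_tu_k(t)z^{M-t}$, attach a value $x_{js}(t)$ to each vertex $(j,s,t)$ by the recursion

$$x_{js}(0)=0,\qquad x_{js}(t+1)=\pi_{js}x_{js}(t)+x_{j,s-1}(t)\qquad(s\ge1),$$

$$x_{k0}(t)=u_k(t)+\sum_{j\ne i}\sum_sh_{kjs}x_{js}(t).$$

By Menger's theorem, some set of $\nu$ vertices meets every start-to-end path. Requiring the values on this set to vanish leaves a space of inputs of dimension at least $\eta-\nu$. Any nonzero value can be traced back, through vertices with nonzero values, to a start vertex. For these inputs, all end vertices therefore have value zero.

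Put $\hat x_{js}=\sum_{t=0}^Mx_{js}(t)z^{M-t}$. Since the initial and final states vanish, $(z-\pi_{js})\hat x_{js}=\hat x_{j,s-1}$. Thus $w_j=\hat x_{j0}$ is divisible by the denominators of $j$ for $j\neq i$, and we have $w=\bar Gw+u$ and $Cw=0$. All these inputs are silent.

*Step 2: a polynomial system for $\mathcal K$.* Take the variables $u_k$ for $k\in A$, $w_j$ for $j\notin\mathcal C$, and $\xi_\beta$ for the blocks of the unmeasured nodes $j\ne i$. Consider the rows

$$\text{row }\beta:\ \ a_\beta\xi_\beta-w_j=0,\qquad\quad\text{row }k\in V:\ \ w_k-\sum_jb_{kj}\xi_{\beta(j,k)}-u_k=0,\tag{11}$$

in which absent variables are read as zero. The silent inputs correspond bijectively to the solutions of (11) with the degree bounds

$$\alpha(u_k)=H-\rho_k,\qquad\alpha(w_j)=H,\qquad\alpha(\xi_\beta)=H-n_\beta.$$

The fixed coefficients again form a forest, so the lemmas apply.

For $X\subseteq V\setminus\mathcal C$, let $J_X$ consist of the $u_k$ with $k\in S$, the $w_j$ with $j\in X$, and the $\xi_\beta$ of the nodes of $X\setminus\{i\}$. Then $N(J_X)$ consists of the rows of these blocks and the rows of $X\cup B$. In particular, $|J_X|-|N(J_X)|=|S|-|B|$.

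The weight $d_{\ell c}+\alpha_c$ of a position equals $H$ minus a *cost*. The cost is $\rho_k$ at (row $k$, $u_k$), it is $\delta_{kj}$ at (row $k$, $\xi_{\beta(j,k)}$), and it is zero elsewhere.

*Step 3: the lower bound from pockets.* A linking of $X$ gives a matching of $N(J_X)$ into $J_X$ of the same cost, as follows. Match the row of the first node $k$ of each path to $u_k$. For each edge $(j,k)$ of a path, lying in block $\beta$, match row $k$ to $\xi_\beta$ and row $\beta$ to $w_j$. Match each remaining row $k$ to $w_k$, and each remaining row $\beta$ to $\xi_\beta$.

Conversely, such a matching gives a linking of no larger cost. A row $k\in B$ is matched either to $u_k$ or to some $\xi_\beta$ of a node $j\in X$. In the second case row $\beta$ must be matched to $w_j$, so row $j$ is in turn matched to $u_j$ or to some $\xi_{\beta'}$. Continue backwards in this way. Since each $w_j$ is matched at most once, no node is reached twice. We obtain $|B|$ disjoint paths starting in $S$, and the remaining pairs of the matching have nonnegative costs.

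Hence $X$ is a pocket if and only if $N(J_X)$ can be matched into $J_X$, and in that case $W=H|N(J_X)|-\lambda(X)$. We also have

$$\sum_{c\in J_X}\alpha_c=H|J_X|-\sum_{k\in S}\rho_k-\bar n(X).$$

Lemma VIII.2 now gives, generically, $\dim\mathcal K\ge He(X)-m(X)$ for every pocket.

*Step 4: both lower bounds are attained.* Fix generic parameters, so that Lemma VIII.1 holds for all degree bounds. Choose a solution of (11), within the bounds $\alpha$, in which every component has the largest degree occurring in the solution space. Let $\gamma$ be the vector of these degrees plus one, with $\gamma_c=0$ for zero components.

Then $\operatorname{nul}(\gamma)=\dim\mathcal K$, whereas $g(\gamma')\le\operatorname{nul}(\gamma')<\dim\mathcal K$ for every other $\gamma'$ with $0\le\gamma'\le\gamma$. Lemma VIII.1 therefore gives

$$\dim\mathcal K=g(\gamma).$$

This equality means that (11) maps the vectors with bounds $\gamma$ *onto* the vectors with bounds $\hat\gamma$. If $J$ is the support of $\gamma$, the submatrix with rows $N(J)$ and columns $J$ consequently has full row rank. So $N(J)$ can be matched into $J$.

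Let $X=\{j:w_j\ne0\}$ in the chosen solution. By row $\beta$, we have $\xi_\beta\ne0$ exactly when its node $j$ lies in $X$, and then $\hat\gamma_\beta=\gamma(w_j)=\gamma(\xi_\beta)+n_\beta$. By row $k$, $u_k\ne0$ implies $k\in S$. Thus $J\subseteq J_X$ and $N(J)=N(J_X)$, and $X$ is a pocket by Step 3.

Define

$$\sigma_k=H-\gamma(u_k)\ \ (k\in S),\qquad\tau_k=H-\gamma(w_k)\ \ (k\in X),\qquad\theta_k=H-\hat\gamma_k\ \ (k\in X\cup B).$$

These numbers lie between $0$ and $H$. From the bounds $\alpha$ and the definition of $\hat\gamma$,

$$\rho_k\le\sigma_k,\qquad\theta_k\le\sigma_k,\qquad\theta_k\le\tau_k,\qquad\theta_k\le\tau_j+\delta_{kj},\tag{12}$$

where the last inequality holds for each edge $(j,k)$ with $j\in X\setminus\{i\}$. Evaluating $g(\gamma)$ gives

$$\dim\mathcal K=\sum_{k\in S}(H-\sigma_k)-\Big[\sum_{k\in X}(\tau_k-\theta_k)+\sum_{k\in B}(H-\theta_k)+\bar n(X)\Big].\tag{13}$$

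We first compare (13) with the pocket bound. Adding the inequalities (12) along the disjoint paths of a cheapest linking yields

$$\sum_{k\in B}\theta_k\le\lambda(X)+\sum_{k\in S}(\sigma_k-\rho_k)+\sum_{k\in X}(\tau_k-\theta_k).$$

Substituting this in (13) gives $\dim\mathcal K\le He(X)-m(X)$.

We next compare (13) with the path bound. Let $U$ be the set of the following vertices:

- $(k,0,t)$ with $k\in X$ and $\theta_k\le t<\tau_k$;
- $(k,0,t)$ with $k\in B$ and $\theta_k\le t\le M$;
- the final states of the nodes of $X$.

The size of $U$ is the bracket in (13). Call a signal vertex $(k,0,t)$ *late* if $k\in X\cup B$ and $t\ge\theta_k$.

We claim that every path from a late vertex to an end vertex meets $U$. A late vertex $(k,0,t)$ outside $U$ has $k\in X$ and $t\ge\tau_k$, so it is not an end vertex. From there the path either ends in a final state of $k$, which lies in $U$, or reaches a next signal vertex $(k',0,t')$. In the second case $(k,k')$ is an edge of the reduced graph and $t'\ge t+\delta_{k'k}$, so this vertex is again late by (12). As the path is finite, the claim follows.

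By (12), the $\sum_{k\in S}(H-\sigma_k)$ signal vertices $(k,0,t)$ with $k\in S$ and $t\ge\sigma_k$ are late start vertices. At most $|U|$ of them can be joined to end vertices by disjoint paths. With (13), this gives $\eta-\nu\ge\dim\mathcal K$.

Together with Steps 1 and 3, these two inequalities prove (7). ∎
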